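# Masked Bayesian Neural Networks: A Mixing Time Lower Bound and its Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Node-sparse Bayesian neural networks adapt to unknown smoothness by learning their widths, and they are sampled by switching a few nodes on or off at a time. Kong et al. (2023) proved that the posterior of their masked Bayesian neural network (mBNN) is near minimax on Hölder classes. We show that this guarantee cannot be complemented by rapid mixing. For every smoothness $\beta$ and dimension $d$, we construct one fixed $\beta$-Hölder regression function on which every sampler that changes the masks locally has mixing time at least $\exp(n^{d/(2\beta+d)}/\log^c n)$. This holds even if the weights are drawn exactly from their conditional posterior. A matching upper bound shows that the exponent $d/(2\beta+d)$ is sharp. A stretched-exponential lower bound persists under lighter width penalties, including independent Bernoulli masks. The hard functions are dual BCH codewords, which a network can evaluate with a width close to the square root of the code dimension.

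## 1. Introduction

Sparse Bayesian neural networks use the posterior to select an architecture. In the mBNN of Kong et al. (2023), each hidden node has a binary mask, and the prior charges each layer for the square of its number of active nodes. For a $\beta$-Hölder regression function of $d>\beta$ variables, the posterior concentrates at the rate $n^{-\beta/(2\beta+d)}$ up to logarithms, without knowledge of $\beta$. Kong and Kim (2024) obtain adaptation from a similar quadratic penalty, and Jantre et al. (2021) study Bernoulli priors on nodes.

A main motivation for masks is computation. Kong et al. (2023) alternate an update of the weights with a Metropolis–Hastings (MH) step that proposes the birth or death of a few nodes. Their evidence for this sampler is empirical, and they suggest better birth proposals as future work. How fast can such a sampler be with the best proposals and a perfect update of the weights?

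In this paper, we determine the worst-case answer up to logarithmic factors in the exponent. Our contributions are the following.

- For one fixed Hölder function, every local sampler needs $\exp(n^{d/(2\beta+d)}/\log^c n)$ steps to mix. A simple birth–death sampler with exact weight updates attains the same exponent.
- Slow mixing affects estimation. On some Hölder functions the posterior has a nearly parametric error, while every local sampler started from the smallest network stays near zero for superpolynomially many steps.
- Weakening the penalty from the square of the width to any smaller positive power does not restore polynomial mixing.

## 2. Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2([0,1]^d)$, and $\rho(t)=\max(t,0)$. Positive constants $c,C,\delta$ do not depend on $n$ and may change between occurrences. All statements are for sufficiently large $n$. "With high probability" (whp) means that the probability over the data tends to one, uniformly over the regression functions concerned.

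### 2.2 Data generating process

We observe $n$ independent copies of $(X,Y)$, where
$$X\sim\mathrm{Uniform}([0,1]^d),\qquad Y=f_0(X)+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_0^2),$$
and $\varepsilon$ is independent of $X$. The function $f_0$ belongs to $\mathcal H^\beta$, the unit ball of the $\beta$-Hölder norm on $[-1,1]^d$. Both $\beta>0$ and $d\ge1$ are fixed. We put
$$N_n:=n^{d/(2\beta+d)}.$$

## 3. Masked Bayesian Neural Network and Local Samplers

### 3.1 Masked deep neural network

Following Kong et al. (2023), consider a ReLU network with $L=\lceil C_L\log n\rceil$ hidden layers of width $p=\lceil C_p\sqrt n\rceil$. Its output is truncated to $[-F,F]$, where $F\ge1$. A mask $M$ keeps $s_l\ge1$ nodes of layer $l$ and sets the other nodes to zero. The *size* of the mask is
$$Q(M):=\sum_{l=1}^L s_l^2 .$$
At most $(d+4)Q(M)$ entries of the parameter vector $\theta$ are active. Let $\mathcal F(q)$ be the class of truncated networks with $Q(M)\le q$ and arbitrary real parameters.

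### 3.2 Prior and posterior distribution

Under the prior $\Pi$, the components of $w=(M,\theta,\sigma^2)$ are independent. The variance has a continuous positive density on $(0,\sigma_{\max}^2]$, and $\sigma_0^2<\sigma_{\max}^2$. The entries of $\theta$ are i.i.d. with a density $\mathfrak p$ such that
$$\inf_{|t|\le B}\mathfrak p(t)\ge e^{-C\log^2B}\qquad(B\ge2).$$
This covers every continuous positive density in the heavy-tailed class of Kong et al. (2023).

For some $\alpha\in(0,2]$, the mask prior satisfies
$$\Pi(M)\ge \exp\{-Q(M)\log^6n\}\quad\text{for all }M,\tag{P1}$$
$$\Pi(Q>q)\le\exp\{\log^7n-q^{\alpha/2}\}\quad\text{for all }q>0.\tag{P2}$$
Since $\sum_l s_l^\alpha\ge Q^{\alpha/2}$, both conditions hold for
$$\Pi(M)\propto\prod_{l=1}^L e^{-\Lambda s_l^\alpha}\binom p{s_l}^{-1},\qquad 1\le\Lambda\le C\log^5n .$$
**The mBNN prior is the case $\alpha=2$, $\Lambda=(\lambda\log n)^5$.** The conditions also hold with $\alpha=1$ for independent Bernoulli masks with inclusion probability in $[n^{-C},1/p]$, conditioned on having no empty layer.

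We denote the posterior by $\pi$.

### 3.3 Local samplers

**Definition 3.1.** A *$\Delta$-local sampler* is a sequence of Markov kernels $P_1,P_2,\dots$ on the states $w$, each of which leaves $\pi$ invariant and switches on at most $\Delta$ nodes.

The kernels may depend on the data in any way and may move all weights arbitrarily. They need not be reversible or efficiently computable. The sampler of Kong et al. (2023) is $N_{\max}$-local for a constant $N_{\max}$, whenever its weight update preserves the conditional posterior. Hamiltonian Monte Carlo and exact conditional sampling are two such updates.

We define
$$t_{\rm mix}:=\min\Big\{t:\ \sup_{w:\,Q(M)\le N_n}\|\delta_wP_1\cdots P_t-\pi\|_{\rm TV}\le\tfrac14\Big\}.$$
Lower bounds on $t_{\rm mix}$ also apply to the usual mixing time, which allows every initial state.

A *cold start* fixes a mask $M_0$ with one node per layer and draws $(\theta,\sigma^2)$ from $\pi(\cdot\mid M_0)$. A mask drawn from the mBNN prior has this form with probability tending to one.

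## 4. Theoretical Limits

### 4.1 Mixing time of the mBNN

**Theorem 4.1 (Lower bound for a fixed regression function).** *Let $\alpha=2$. There are $c>0$ and $f_0\in\mathcal H^\beta$, not depending on $n$, with the following property. Put $V_n=N_n/\log^cn$. Then whp every $\sqrt{V_n}$-local sampler satisfies*
$$t_{\rm mix}\ge e^{V_n}.$$

Thus even polynomially many births per step do not help.

**Theorem 4.2 (Matching upper bound).** *Let $\alpha=2$, and let $C_L$ be sufficiently large in terms of $\beta$ and $d$. There are $c>0$ and a $1$-local sampler such that, for every $f_0\in\mathcal H^\beta$, whp*
$$t_{\rm mix}\le\exp(N_n\log^cn).$$

This sampler uses exact weight updates, uniform single-node MH proposals, and a cap on the widths that depends on $\beta$. For the function of Theorem 4.1, the fastest $1$-local sampler therefore satisfies
$$\frac{\log\log t_{\rm mix}}{\log n}\longrightarrow\frac d{2\beta+d}\qquad\text{in probability.}$$

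### 4.2 Statistical cost of a cold start

Let $f_t$ be the network visited at time $t$. In the next two theorems, $f_0$ depends on $n$.

**Theorem 4.3 (Accurate posterior, inaccurate chain).** *Let $\alpha=2$ and $\log^8n\le V\le N_n/\log^{10}n$. There is $f_0\in\mathcal H^\beta$ with $\|f_0\|\asymp(n\log^5n)^{-\beta/(2\beta+d)}$ such that, whp:*

1. *$\pi\big(\|f-f_0\|^2\le V\log^cn/n\big)=1-o(1)$.*
2. *Every $\sqrt V$-local sampler with a cold start satisfies, with probability $1-o(1)$,*
$$\|f_t\|\le\|f_0\|/2\qquad\text{for all }t\le e^{V/2}.$$

Every average of these networks has error at least $\|f_0\|/2$. With $V=\log^8n$, the posterior error is $n^{-1/2}$ and the error of a run of polynomial length is $n^{-\beta/(2\beta+d)}$, both up to logarithms.

### 4.3 Lighter penalties

**Theorem 4.4 (Slow mixing for every power penalty).** *Let $\alpha\in(0,2]$ and*
$$0<\kappa<\min\Big\{\frac{\alpha d}{2d+2(4-\alpha)\beta},\ \frac{\alpha}{4-\alpha}\Big\}.$$
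*There is $f_0\in\mathcal H^\beta$ such that, whp, every $n^{\kappa/\alpha}$-local sampler with a cold start is at total variation distance $1-o(1)$ from $\pi$ at all times $t\le\exp(n^\kappa/2)$.*

For Bernoulli masks, the threshold is $\min\{d/(2d+6\beta),1/3\}$.

**Comparison with other works.** Yang et al. (2016) showed that posterior concentration does not imply rapid mixing in variable selection. For trees, Ronen et al. (2022), Kim and Ročková (2023) and Tan et al. (2024) prove lower bounds for specific families of moves.

The closest general result is that of Bandeira et al. (2023). They obtain exponential hitting times for local chains in nonlinear regression, using a regression map designed for the purpose and a dimension proportional to $n$. Here the model is the given mBNN, and only the truth is chosen. Our passage from a region of small posterior mass to a hitting time is the standard bottleneck argument, also used by Jerrum (1992) and Ben Arous et al. (2020).

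For dense networks, Dinh et al. (2024) study the inefficiency of Hamiltonian Monte Carlo with ReLU activations, and Tiwary et al. (2026) prove functional inequalities at large width. Neither considers a random architecture. To our knowledge, no mixing time lower bound was known for the mBNN.

## 5. Construction of the Hard Functions

We need a function that is nearly uncorrelated with every network of size $V$, yet is computed by a network only polylogarithmically larger. A growing network then pays the width penalty for a long time before it gains any likelihood.

Let $k$ be a power of two, and split $[0,1)^d$ into $k^d$ congruent cubes. Number a cube by concatenating the first $\log_2k$ binary digits of its coordinates, and let $z_i/k$ be the lower corner of cube $i$.

Let $\mathbb F$ be the field with $2k^d$ elements, $\omega$ a generator of $\mathbb F^\times$, and $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ the trace. For a *seed* $\xi=(\xi_0,\dots,\xi_{h-1})\in\mathbb F^h$, define
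$$\chi_\xi(i):=(-1)^{\mathrm{Tr}(\sum_{t<h}\xi_t\omega^{it})},\qquad \phi_{k,\xi}(x):=\sum_{i<k^d}\chi_\xi(i)\,\psi(kx-z_i),$$
where $\psi(x)=\prod_{j=1}^d\rho(x_j(1-x_j))^{\lceil\beta\rceil+1}$.

We have $\|\phi_{k,\xi}\|=\|\psi\|$ and $\|\phi_{k,\xi}\|_\infty\le1$. Derivatives of order $j\le\lceil\beta\rceil$ are continuous and bounded by $Ck^j$. Hence there is $c_0\in(0,1/2)$ with $2c_0k^{-\beta}\phi_{k,\xi}\in\mathcal H^\beta$ for all $k$ and $\xi$.

If $\xi$ is uniform, any $h$ of the signs are independent and uniform, by polynomial interpolation at the distinct points $\omega^i$. This is the classical construction of limited independence (Joffe, 1974; Alon et al., 1986). For $u\in L^2$, Cauchy–Schwarz gives $\langle\phi_{k,\xi},u\rangle=\sum_iA_i\chi_\xi(i)$ with $\sum_iA_i^2\le k^{-d}\|u\|^2$. Moments of order at most $h$ agree with those for independent signs, so
$$\mathbb E_\xi\langle\phi_{k,\xi},u\rangle^{2j}\le(2j-1)!!\,\big(k^{-d}\|u\|^2\big)^j\qquad(2j\le h).\tag{1}$$

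Using limited independence to defeat all small circuits is a familiar device in complexity theory. To obtain the sharp exponent, we must also evaluate $\chi_\xi$ with width about $\sqrt h$. We do this with the scheme of Paterson and Stockmeyer (1973). Its $h$ multiplications by constants are carried by edges, and its $O(\sqrt h)$ other operations by nodes.

## 6. Discussion

In the worst case, no improvement of the birth proposal or of the weight update makes the mBNN mix rapidly. A remedy must make non-local moves, use a special initialization, or give up exact invariance or the conditions on the prior.

The results are asymptotic, and we have not optimized the logarithms. They concern worst-case and cold starts. The experiments of Kong et al. (2023) start from the full mask, and we do not determine the behavior from that particular state. Unadjusted stochastic-gradient updates are outside Definition 3.1. The sharp exponent for $\alpha<2$ remains open.

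## A. Proofs for Main Theorems

### A.1 Additional notations

For a function $f$ and a set $A$ of pairs $(M,\theta)$, put
$$R(f):=\sum_{i=1}^n(Y_i-f(X_i))^2,\qquad \mathfrak m(R):=\int\sigma^{-n}e^{-R/(2\sigma^2)}\,d\Pi(\sigma^2),\qquad I(A):=\int_A\mathfrak m(R(f))\,d\Pi .$$
Then $\pi(A)$ is proportional to $I(A)$. We will use
$$\mathfrak m(R+t)\le e^{-t/(2\sigma_{\max}^2)}\,\mathfrak m(R)\qquad(t\ge0),\tag{A.1}$$
$$cn^{-1}(eR/n)^{-n/2}\le\mathfrak m(R)\le(eR/n)^{-n/2}.\tag{A.2}$$
The upper bound in (A.2) is the maximum of the integrand. The lower bound holds when $R/n$ lies in a fixed small neighborhood of $\sigma_0^2$, by integrating over $|\sigma^2-R/n|\le1/n$.

A function $g$ with $|g|\le F$ is *$K$-realizable* if $\|f^*-g\|\le1/n$ for some $f^*\in\mathcal F(K)$ whose parameters are bounded by a fixed power of $n$. In that case, $\mathcal B_g$ is the set of networks with the same mask as $f^*$ and with all active parameters within $e^{-\log^3n}$ of those of $f^*$. The zero function is realizable on every mask.

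### A.2 Auxiliary lemmas

First, we realize the hard functions by small networks.

**Lemma A.1.** *There is $c_1=c_1(\beta,d)$ such that the following holds. Let $g=\sum_{j\le J}a_j\phi_{k_j,\xi^{(j)}}$, where $J\le\log n$, $k_j\le n$, $\sum_j|a_j|\le1$, and all seeds have length at most $h\le n^{1-\delta}$. Then $g$ is $(h\log^{c_1}n)$-realizable.*

*Proof.* Consider one summand $a\phi_{k,\xi}$. Values can be carried through layers by $t=\rho(t)-\rho(-t)$. A product of bits $b_1,\dots,b_m$ is the single node $\rho(\sum_i b_i-m+1)$.

**Step 1: digits and parities.** We use bit extraction, as in Bartlett et al. (2019). Let $\eta=n^{-3}$ and $S(t)=\rho(t/\eta+1)-\rho(t/\eta)$. If the fractional part of $t$ is at most $1-\eta$, then $S(t-z)=\mathbb I(t\ge z)$ for every integer $z$. In particular, the parity of a sum of $m$ bits takes one layer of width $2m$.

Let $b\in[\log n,2\log n)$ be a power of two. For such a $t$ in $[0,b^j)$, the bits of the leading base-$b$ digit and the remainder are affine functions of $t$ and the values $S(t-ib^{j-1})$, $1\le i<b$. The remainder has the same fractional part as $t$. Iterating, we obtain all binary digits of $\lfloor t\rfloor$, for $t\le n^C$, with depth $O(\log n/\log\log n)$ and width $O(\log n)$.

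This computes the parity of any sum of at most $n^C$ bits. Applied to $2^{\lceil4\log_2n\rceil}x_j$, it also gives the first $\lceil4\log_2n\rceil$ digits of every coordinate, outside a set of measure at most $d\eta$. These digits include those of the cube number $i$.

**Step 2: powers.** Represent elements of $\mathbb F$ by $O(\log n)$ bits in a basis over $\mathbb F_2$. Each bit of a product is a parity of $O(\log^2n)$ products of two bits. So multiplication in $\mathbb F$ takes two layers of width $O(\log^3n)$.

If $i_0,i_1,\dots$ are the digits of $i$ and $t$ is fixed, then
$$\omega^{it}=\prod_m\big(\omega^{t2^m}\big)^{i_m},$$
and the bits of the $m$-th factor are affine in $i_m$. A binary tree of products computes $\omega^{it}$ with depth $O(\log\log n)$ and width $O(\log^4n)$. Put $\nu=\lceil\sqrt h\rceil$, and do this in parallel for $t=v$ and $t=\nu u$, where $0\le u,v<\nu$.

**Step 3: the sign.** After padding the seed with zeros,
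$$\sum_{t<h}\xi_t\omega^{it}=\sum_{u<\nu}\omega^{i\nu u}\Big(\sum_{v<\nu}\xi_{\nu u+v}\,\omega^{iv}\Big).$$
Multiplication by a constant is $\mathbb F_2$-linear. Hence each of the $O(\nu\log n)$ bits of the inner sums is the parity of a subset of the bits from Step 2. We compute these parities in parallel by Step 1. Then $\nu$ parallel products and one more parity give the trace, and thus $\chi_\xi(i)$.

**Step 4: the bump.** Each coordinate of $kx-z_i$ is within $n^{-3}$ of a linear function of the extracted digits. Substituting these functions into $a\chi_\xi(i)\psi(\cdot)$ gives a polynomial of bounded degree in $O(\log n)$ bits. It is a linear combination of $(\log n)^{O(1)}$ products of bits, and its error is $O(|a|n^{-3})$.

The total depth is $o(\log n)$, and we pad it to $L$. Placing the $J$ networks side by side gives widths $\sqrt h(\log n)^{O(1)}\le p$ and polynomially bounded parameters. After truncation, the $L^2$ error is $O(n^{-3}+\sqrt\eta)\le1/n$. ∎

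Next, we bound the posterior weight near a realizable function.

**Lemma A.2.** *If $g$ is $K$-realizable, then whp*
$$I(\mathcal B_g)\ge e^{-2K\log^6n}\,\mathfrak m(R(g)+\log n).$$

*Proof.* Each active parameter falls in its prescribed interval with probability at least $e^{-2\log^3n}$. With (P1), this gives $\Pi(\mathcal B_g)\ge e^{-2K\log^6n}$.

Each layer amplifies values and errors by at most a fixed power of $n$. So $\|f-f^*\|_\infty\le n^{CL}e^{-\log^3n}\le1/n$ on $\mathcal B_g$, and
$$\sup_{\mathcal B_g}|R(f)-R(g)|\le\sum_i\big(|f^*-g|(X_i)+1/n\big)(2|Y_i|+2F).$$
The right side has bounded expectation. Markov's inequality completes the proof. ∎

The next lemma controls all small networks at once, using the offset symmetrization of Liang et al. (2015).

**Lemma A.3.** *Let $L\le q\le n$. The class $\mathcal F(q)$ has $1/n$-covers of cardinality at most $\exp(Cq\log^3n)$, both in $\|\cdot\|$ and in the maximum norm on any $n$ points. Moreover, for fixed $g$ with $|g|\le F$, whp every $f\in\mathcal F(q)$ satisfies*
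$$R(g)-R(f)\le2n\langle f_0-g,f-g\rangle-\frac n4\|f-g\|^2+q(\log n)^{7/2}.\tag{A.3}$$

*Proof.* A ReLU architecture with $W$ parameters and $L$ layers has pseudo-dimension $O(WL\log W)$ (Bartlett et al., 2019). Here this is $O(q\log^2n)$, and truncation does not increase it. A uniformly bounded class of pseudo-dimension $P$ has both kinds of covers with log-cardinality $O(P\log n)$ (Haussler, 1995; Anthony and Bartlett, 1999, Theorem 12.2). There are at most $p^L$ width vectors, so the first claim follows.

Let $r=f_0-g$, let $u$ range over $(\mathcal F(q)-g)\cup\{0\}$, and put
$$\gamma_i(u)=2(r(X_i)+\varepsilon_i)u(X_i)-\tfrac12u(X_i)^2 .$$
Expanding the squares shows that
$$Z:=\sup_u\Big\{R(g)-R(g+u)-2n\langle r,u\rangle+\frac n4\|u\|^2\Big\}$$
is at most
$$\sup_u\Big\{\sum_i\big(\gamma_i(u)-\mathbb E\gamma_i(u)\big)-\frac14\sum_iu(X_i)^2-\frac n4\|u\|^2\Big\}.$$
Introducing an independent copy of the sample and independent signs $e_i$, we obtain
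$$\mathbb EZ\le2\,\mathbb E\sup_u\sum_i\Big(e_i\gamma_i(u)-\frac14u(X_i)^2\Big).$$

Condition on the inputs. Passing to the cover in the maximum norm changes the expectation by $O(1)$. For fixed $u$, the variable $e_i\gamma_i(u)$ satisfies $\mathbb Ee^{te_i\gamma_i(u)}\le e^{Ct^2u(X_i)^2}$. For a small constant $t>0$, each sum therefore has exponential moment at most one. It follows that $\mathbb EZ\le Cq\log^3n$. Since $Z\ge0$, Markov's inequality gives (A.3). ∎

We also need a uniform form of the usual concentration argument.

**Lemma A.4.** *Let $\alpha=2$ and $K\le n^{1-\delta}$. Suppose that $n\|g-f_0\|^2\le K$ for some $K$-realizable $g$. Then whp*
$$\pi\big(Q\le K\log^7n,\ \ n\|f-f_0\|^2\le K\log^{11}n\big)=1-o(1).$$

*Proof.* Let $\mathcal L=(eR(f_0)/n)^{-n/2}$. Whp $R(f_0)/n=\sigma_0^2+o(1)$ and $R(g)\le R(f_0)+K\log n$. Lemma A.2 and (A.2) then give $I(\mathcal B_g)\ge\mathcal Le^{-3K\log^6n}$.

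Likelihood ratios against the truth have mean one, and $\mathcal L\ge\sigma_0^{-n}e^{-R(f_0)/(2\sigma_0^2)}$. By Fubini's theorem and Markov's inequality, each fixed set $A$ satisfies
$$I(A)\le n\,\mathcal L\,\Pi(A)\qquad\text{whp}.\tag{A.4}$$
By (P2) and $K\ge L$, the set $\{Q>K\log^7n\}$ thus has posterior mass $o(1)$.

Now apply (A.3) with $f_0$ in place of $g$ and $q=K\log^7n$. Every $f\in\mathcal F(q)$ with $n\|f-f_0\|^2>K\log^{11}n$ has $R(f)\ge R(f_0)+K\log^{11}n/8$. By (A.1) and (A.2), these networks contribute at most $\mathcal Le^{-cK\log^{11}n}$ to $I$. ∎

Lastly, we prove that a barrier exists. Bounding the maximum likelihood is not enough for light penalties, so we bound the integrated likelihood by averaging over the seed.

**Lemma A.5 (Barrier).** *Let $V\le n^{1-\delta}$, $U=\lceil V\log^4n\rceil$ and $D=V^{\alpha/2}$. Let $f_0=g+r\in\mathcal H^\beta$, where $g$ is fixed and $K_0$-realizable, and $r$ depends on a random seed. Suppose that, for some number $G$, we have $\|r\|_\infty^2\le G$,*
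$$\mathbb E_\xi\langle r,u\rangle^{2j}\le(2j-1)!!\,(G\|u\|^2/n)^j\qquad(u\in L^2,\ 1\le j\le U),\tag{A.5}$$
$$\log^7n+K_0\log^6n+GU+U^2/n=o(D).\tag{A.6}$$
*Then, for all seeds outside a set of probability at most $2n^{-2}$, the following hold whp.*

*(a) Start a $\sqrt V$-local sampler from $\pi(\cdot\mid A)$, where $\mathcal B_g\subseteq A\subseteq\{Q\le4V\}$. With probability at least $1-4e^{-D/2}$,*
$$Q(M_t)\le4V\quad\text{and}\quad n\|f_t-g\|^2\le16U\qquad\text{for all }t\le e^{D/2}.$$

*(b) Suppose also that $\|f_0-g'\|\le\|r\|/2$ for some $K_1$-realizable $g'$, and that $U+K_1\log^6n=o(n\|r\|^2)$. Then $\pi(Q\le4V)=o(1)$.*

*Proof.* Condition (A.6) implies $G=o(1)$ and $V\ge\log^7n$. For $f\in\mathcal F(9V)$, write
$$u=f-g,\qquad\Gamma(u)=R(g)-R(f),\qquad T(u)=n\langle r,u\rangle/\sigma_0^2 .$$

**Step 1: small networks gain little.** Let $H=\lceil CV\log^3n\rceil$ bound the log-cardinality of the $L^2$ cover in Lemma A.3. Then $H=o(U)$. By (A.5) and $(2H-1)!!\le H^H$, each fixed $u$ satisfies
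$$\mathbb P_\xi\big(n\langle r,u\rangle^2>e^2GH\|u\|^2\big)\le e^{-2H}.$$
A union bound over the cover gives a set $E$ of seeds, of probability at least $1-e^{-H}\ge1-n^{-2}$, on which
$$n|\langle r,u\rangle|\le3\sqrt{GHn}\,\|u\|+4\qquad\text{for all }f\in\mathcal F(9V).\tag{A.7}$$
For these seeds, $2n\langle r,u\rangle\le\frac n8\|u\|^2+72GH+8$. Together with (A.3), this shows that whp
$$\Gamma(u)\le U-\frac n8\|u\|^2\qquad\text{for all }f\in\mathcal F(9V).\tag{A.8}$$

**Step 2: the integrated likelihood on a shell.** Define
$$\mathcal S=\{4V<Q\le9V\},\qquad\mathcal S_0=\mathcal S\cap\{n\|u\|^2\le8U\}.$$
For seeds in $E$ and networks in $\mathcal S_0$, (A.7) gives $|T(u)|\le C\sqrt{HU}\le U/4$. For $|t|\le U/4$,
$$e^t\le2\cosh t\le1+2\sum_{j=0}^U\frac{t^{2j}}{(2j)!},$$
because each omitted term of the series of $\cosh t$ is at most $(e/8)^{2j}$. Hence (A.5) yields $\mathbb E_\xi[\mathbb I_E\,e^{T(u)}]\le3e^{CGU}$ on $\mathcal S_0$. By Fubini's theorem and Markov's inequality, after discarding seeds of probability at most $n^{-2}$,
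$$\int_{\mathcal S_0}e^{T(u)}\,d\Pi\le3n^2e^{CGU}\,\Pi(\mathcal S).$$

Fix a remaining seed. Integrating over the noise and then over the inputs gives, on $\mathcal S_0$,
$$\mathbb E\,e^{\Gamma(u)/(2\sigma_0^2)}=\big(\mathbb E\,e^{r(X)u(X)/\sigma_0^2}\big)^n\le e^{T(u)+Cn\|r\|_\infty^2\|u\|^2}\le e^{T(u)+CGU}.$$
By Markov's inequality over the data and (A.6), whp
$$\int_{\mathcal S_0}e^{\Gamma(u)/(2\sigma_0^2)}\,d\Pi\le n^3e^{CGU}\,\Pi(\mathcal S)=e^{o(D)}\,\Pi(\mathcal S).\tag{A.9}$$

**Step 3: the unknown variance.** Whp $R(g)/n=\sigma_0^2+o(1)$ and $R(g)\ge n\sigma_0^2-\sqrt n\log n$. For $0\le\gamma\le U$, (A.2) then gives
$$\frac{\mathfrak m(R(g)-\gamma)}{\mathfrak m(R(g))}\le Cn\Big(1-\frac\gamma{R(g)}\Big)^{-n/2}\le\exp\Big\{\frac\gamma{2\sigma_0^2}+C\log^2n+\frac{CU^2}n\Big\}.$$
For $\gamma\le0$, the ratio is at most one. By (A.8), a network in $\mathcal S$ with $\Gamma(u)>0$ lies in $\mathcal S_0$ and has $\Gamma(u)\le U$. Thus (A.9) and (P2) imply
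$$I(\mathcal S)\le\mathfrak m(R(g))\exp\{-2^\alpha D+o(D)\}.$$

Let $\mathcal S'=\{Q\le4V,\ n\|u\|^2>16U\}$. By (A.8) and (A.1), $I(\mathcal S')\le\mathfrak m(R(g))e^{-cU}$. On the other hand, Lemma A.2, (A.2) and (A.6) give $I(\mathcal B_g)\ge\mathfrak m(R(g))e^{-o(D)}$. Since $2^\alpha>1$ and $D=o(U)$,
$$\pi(\mathcal S\cup\mathcal S')\le2e^{-D}\,\pi(\mathcal B_g).\tag{A.10}$$

**Step 4: proof of (a).** The initial law is at most $\pi/\pi(\mathcal B_g)$. By invariance, so is the law at every later time. By (A.10) and a union bound, the chain visits $\mathcal S\cup\mathcal S'$ by time $e^{D/2}$ with probability at most $4e^{-D/2}$.

The quantity $\sqrt Q$ is the Euclidean norm of the width vector, so it grows by at most $\sqrt V$ in one step. The chain therefore cannot leave $\{Q\le4V\}$ without visiting $\mathcal S$. This proves (a).

**Step 5: proof of (b).** The variable $R(g)-R(g')$ has mean at least $\frac34n\|r\|^2$ and variance $O(n\|r\|^2)$. So whp it is at least $\frac12n\|r\|^2$. By (A.8), Lemma A.2 and (A.1),
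$$\pi(Q\le4V)\le\frac{\mathfrak m(R(g)-U)}{I(\mathcal B_{g'})}\le\exp\Big\{2K_1\log^6n-\frac{\frac12n\|r\|^2-U-\log n}{2\sigma_{\max}^2}\Big\}=o(1).\qquad∎$$

### A.3 Proof of Theorem 4.1

We superpose hard functions at scales close enough that one of them creates a barrier at every large sample size.

**Step 1: the function.** Let $b_1=2c_1+24$ and $b_2=b_1(2\beta+d+1)+4$. For $j\ge1$, let $k_j$ be the least power of two with $k_j\ge(j!)^{b_1}$, and set
$$a_j=c_0j^{-2}k_j^{-\beta},\qquad h_j=\lceil k_j^dj^{-b_2}\rceil,\qquad f_0=\sum_{j\ge1}a_j\phi_{k_j,\xi^{(j)}}.$$
The seeds $\xi^{(j)}$ are independent and uniform, with lengths $h_j$. Since $\sum_jj^{-2}<2$, we always have $f_0\in\mathcal H^\beta$. As $j\to\infty$,
$$k_j/k_{j-1}\asymp j^{b_1},\qquad h_j/h_{j-1}\asymp j^{b_1d},\qquad\sum_{i>j}a_i=o(a_j).$$

**Step 2: the barrier at sample size $n$.** Let $J$ be the least index with $k_J^{2\beta+d}\ge n\log^5n$. Then $J\asymp\log n/\log\log n$, so $\sqrt{\log n}\le J\le\log n$ and $J^{b_1}\ge\log^{c_1+12}n$. Minimality of $J$ gives
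$$k_J^{2\beta+d}\le CJ^{b_1(2\beta+d)}\,n\log^5n.\tag{A.11}$$
In particular, $k_J^d\le n^{1-\delta}$.

Let $g$, $g'$ and $r$ be the parts of the series with $j<J$, $j\le J$ and $j\ge J$, respectively. Condition on the seeds of $g$, and put
$$V=h_J/\log^5n,\qquad G=\log^{-5}n .$$
Since $\alpha=2$, we have $D=V$. Also $2U\le h_j$ for all $j\ge J$, so the signs in $r$ are jointly $2U$-wise independent.

The inner product $\langle r,u\rangle$ is an absolutely convergent linear combination of these signs. Its squared coefficients sum to at most
$$\sum_{j\ge J}a_j^2k_j^{-d}\|u\|^2\le k_J^{-2\beta-d}\|u\|^2\le G\|u\|^2/n .$$
This gives (A.5), exactly as in (1). Moreover, $\|r\|_\infty^2\le k_J^{-2\beta}\le G$.

By Lemma A.1, $g$ is $K_0$-realizable with
$$K_0\le Ch_JJ^{-b_1d}\log^{c_1}n\le CV\log^{-7}n .$$
Hence (A.6) holds.

**Step 3: the posterior lies beyond the barrier.** We have $\|r\|\sim a_J\|\psi\|$ and $\|f_0-g'\|=o(a_J)$. The function $g'$ is $K_1$-realizable with $K_1=h_J\log^{c_1}n$. By (A.11) and the choice of $b_2$,
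$$na_J^2=c_0^2J^{-4}k_J^d\,\frac n{k_J^{2\beta+d}}\ge c\,h_JJ^{b_1}\log^{-5}n\ge cK_1\log^7n .$$
So the conditions of Lemma A.5(b) hold. This also shows $K_0\le na_J^2\le N_n$.

**Step 4: one seed sequence for all $n$.** The exceptional probabilities $2n^{-2}$ are summable. By the Borel–Cantelli lemma, almost every seed sequence is non-exceptional for all large $n$. Fix one.

Start a $\sqrt V$-local sampler from $\pi(\cdot\mid\mathcal B_g)$. By Lemma A.5, whp its law is at distance $1-o(1)$ from $\pi$ at every time $t\le e^{V/2}$. The initial law is supported on $\{Q\le N_n\}$, so convexity of total variation gives $t_{\rm mix}\ge e^{V/2}$. Finally, $V\ge N_n\log^{-b_2-5}n$, and we may take $c=b_2+6$. ∎

### A.4 Proof of Theorem 4.2

**Step 1: the sampler.** By Theorem 1 of Kong and Kim (2024), for each $f_0\in\mathcal H^\beta$ and each large integer $m$, there is a ReLU network with depth $O(\log m)$, width $O(m^d)$, bounded parameters and uniform error $O(m^{-2\beta})$. The constants depend only on $\beta$ and $d$.

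Take $m=\lceil n^{1/(4\beta+2d)}\rceil$, and pad the depth to $L$. Lemma A.4 applies with $K=N_n\log^2n$. Hence whp $\pi(Q\le N_n\log^9n)=1-o(1)$.

Put $\bar s=\lceil(N_n\log^9n)^{1/2}\rceil+1$, and let $\Omega$ be the set of masks whose widths are all at most $\bar s$. One step of the sampler is as follows.

1. Draw $(\theta,\sigma^2)$ from $\pi(\cdot\mid M)$.
2. If $M\in\Omega$, then with probability $1/2$ propose to flip a uniformly chosen mask entry. Reject if the proposal leaves $\Omega$, and otherwise apply the MH rule.

This kernel is $1$-local. On $\Omega$, the masks form a lazy Markov chain $P$ that is reversible with respect to $\mu=\pi(\cdot\mid\Omega)$.

**Step 2: comparison of masks.** Let $B=N_n\log^{17}n$. Then $|\Omega|\le e^B$, and $Q\log^6n=o(B)$ on $\Omega$.

A node vanishes on $[0,1]^d$ if its incoming weights and bias are all negative. The marginal likelihood of a mask depends only on its widths. Suppose that $M'\in\Omega$ is at least as wide as $M$ in every layer. Restricting to the event that the extra nodes vanish in this way gives
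$$\pi(M')\ge\pi(M)\,\Pi(M')\,c^{(d+4)Q(M')}\ge e^{-B}\pi(M).\tag{A.12}$$

Suppose further that $M'$ is obtained from $M$ by one birth. Under $\pi(\cdot\mid M)$, the inactive parameters follow their prior. On the same event the likelihood is unchanged, so the birth is accepted with probability at least $\Pi(M')$. Thus
$$P(M,M')\ge e^{-B}.\tag{A.13}$$

By Step 1, some mask $M^\dagger$ with all widths at most $\bar s-1$ has $\pi(M^\dagger)\ge e^{-B}/2$.

**Step 3: canonical paths.** Join $M,M'\in\Omega$ as follows. First fill every layer of $M$ to width $\bar s$. Next exchange nodes, deleting one and then adding one, until the mask contains $M'$. Finally delete nodes until reaching $M'$.

This path $\gamma_{MM'}$ has length at most $4L\bar s$. Each mask on it is at least as wide, in every layer, as one of $M$, $M'$ and $M^\dagger$. By (A.12), (A.13) and reversibility, every edge $(x,y)$ of the path satisfies
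$$\mu(x)P(x,y)\ge ce^{-3B}\mu(M)\mu(M').$$
The canonical path inequality (Sinclair, 1992) bounds the relaxation time by
$$t_{\rm rel}\le\max_{(x,y)}\frac1{\mu(x)P(x,y)}\sum_{\gamma_{MM'}\ni(x,y)}\mu(M)\mu(M')|\gamma_{MM'}|\le e^{6B}.$$

Whp $\sum_iY_i^2\le Cn$, and then every truncated network has $\mathfrak m(R(f))\ge e^{-Cn}$. By (A.4), the normalizing constant of the posterior is at most $e^{Cn}$. With (P1), this gives $\min_\Omega\mu\ge e^{-Cn}$.

A lazy reversible chain is within $1/8$ of $\mu$ after $\lceil t_{\rm rel}\log(8/\min\mu)\rceil$ steps. One further step brings the full state within $1/8$ of $\pi(\cdot\mid\Omega)$, and hence within $1/4$ of $\pi$. Since $\{Q\le N_n\}\subseteq\Omega$, we conclude that $t_{\rm mix}\le\exp(N_n\log^{18}n)$. ∎

### A.5 Proof of Theorem 4.3

Let $k$ be the least power of two with $k^{2\beta+d}\ge n\log^5n$. Take $g=0$, realized on $M_0$ with $K_0=L$, and
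$$f_0=r=c_0k^{-\beta}\phi_{k,\xi},$$
where $\xi$ is a uniform seed of length $2U$. By (1), condition (A.5) holds with $G=\log^{-5}n$. Also $\|r\|_\infty^2\le G$, and (A.6) holds with $D=V$. Fix a non-exceptional seed.

The norm of $f_0$ has the stated order. In particular,
$$n\|f_0\|^2\ge cN_n\log^{-5}n\ge64U .$$
Lemma A.5(a), with $A=\{M=M_0\}$, gives the second claim. By Lemma A.1, $f_0$ is $(2U\log^{c_1}n)$-realizable, so Lemma A.4 gives the first. ∎

### A.6 Proof of Theorem 4.4

Put $V=n^{2\kappa/\alpha}$, so that $D=n^\kappa$. For a small fixed $\epsilon>0$, choose a power of two $k$ and an amplitude $a>0$ with
$$k^d\asymp n^{2\epsilon}V^2/D,\qquad na^2=n^\epsilon V .$$
The two restrictions on $\kappa$ are equivalent to
$$\frac\kappa\alpha\Big(2+\frac{2(4-\alpha)\beta}d\Big)<1,\qquad\frac\kappa\alpha(4-\alpha)<1 .$$
For small $\epsilon$, the first gives $a=o(k^{-\beta})$ and $V\le n^{1-\delta}$. The second gives $k^d\le n$ and $U^2/n=o(D)$.

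Take $g=0$, realized on $M_0$, and $f_0=r=a\phi_{k,\xi}\in\mathcal H^\beta$, with a uniform seed of length $2U$. By (1), condition (A.5) holds with
$$G=na^2/k^d\asymp n^{-\epsilon}D/V .$$
Then $\|r\|_\infty^2\le a^2\le G$ and $GU=o(D)$, so (A.6) holds.

Finally, $g'=f_0$ is $(2U\log^{c_1}n)$-realizable and $n\|r\|^2\asymp n^\epsilon V$. Both parts of Lemma A.5 therefore apply to a non-exceptional seed. With probability $1-o(1)$, the chain remains in $\{Q\le4V\}$ until time $e^{D/2}$, while this set has posterior mass $o(1)$. ∎
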